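# Distributionally Robust Joint Chance Constraints over Log-Concave Distributions: An Asymptotically Exact Formula

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the largest probability with which a log-concave random vector of known mean and covariance violates at least one of $m$ linear constraints, in the regime of high reliability. Let $t$ be the smallest constraint margin, measured in standard deviations. If $t$ exceeds a universal power of $2+\log m$, our formula has relative error at most $t^{-1/13}$, in every dimension and for every arrangement of the constraints. Linear images of independent exponential variables, plus Gaussian noise, are worst cases to this accuracy. When no correlation between constraints is small but nonzero, the formula becomes a maximum over sets of mutually uncorrelated constraints. In particular, fixed pairwise correlated constraints asymptotically need no Bonferroni correction. We also obtain the sharp large-deviation form $ne^{-1-t}$ of Chebyshev's inequality for log-concave vectors in $\mathbb R^n$, and we show that the worst-case probability is NP-hard to approximate.**

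***Index Terms*—Joint chance constraint, log-concave distribution, distributionally robust optimization, Chebyshev inequality, optimal power flow**

## I. Introduction

A power system is secure only if all of its line, generator, and reserve limits hold at once. Distributionally robust (DR) chance constraints protect such limits against every distribution in an ambiguity set. Li, Mathieu, and Jiang [1] proposed reducing their conservatism by assuming log-concavity. They approximated individual constraints under mean and support information, and left exact reformulations, correlation information, and joint constraints as open directions. See [2] for a survey of the area.

Given the mean and covariance, the worst-case probability of leaving a polytope is the value of a semidefinite program [3], also under unimodality [4]. These results use duality over a convex set of distributions, and the log-concave distributions do not form such a set. The sharp results we know under log-concavity are one-dimensional. The one-sided bound is given in [5], [6] and is asymptotic to $e^{-1-t}$. The two-sided bound with equal margins is given in [7]. In higher dimensions, Bonferroni's inequality can lose a factor $m$, and Paouris' inequality [8] loses a constant in the exponent. Products of exponentials are known to maximize certain third and fourth moments [9], [10].

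In this paper, we solve the joint problem with mean and covariance information up to a factor that tends to one. Our contributions are as follows. 1) We prove a dimension-free orthogonality property of the directions in which a log-concave vector has nearly extremal tails. 2) We deduce the worst-case formula, for margins that are at least polylogarithmic in $m$. 3) In this regime, we derive second-order cone (SOC) approximations, a closed form under a correlation gap, a multivariate Chebyshev inequality, and a hardness result. We do not compute the universal constants, so the results are not numerical certificates at moderate confidence levels such as 95%.

The proof borrows displacement interpolation from [11], the variational formula for the curvature of a marginal from [12], the pairing of transport remainders with a Poincaré inequality from [13], and the tensor power map from [14].

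Section II states the problem. Section III proves the orthogonality property, and Section IV gives the main results. Section V applies them to optimal power flow, and Section VI concludes.

## II. Distributionally Robust Joint Chance Constraints

### A. Formulation

Let $\xi\in\mathbb R^n$ be random, and let $\bar a_i(x)$ and $\bar b_i(x)$ be affine in the decision $x$. We study

$$\inf_{\mathbb P\in\mathcal D}\ \mathbb P\big(\bar a_i(x)^T\xi\le \bar b_i(x),\ i=1,\dots,m\big)\ge1-\epsilon. \tag{1}$$

Rows with $\bar a_i(x)=0$ are deterministic and are set aside.

### B. Ambiguity Set

The set $\mathcal D$ consists of all log-concave distributions with mean $\mu$ and covariance $\Sigma\succ0$. The covariance thus replaces the ellipsoidal support of [1]. Our upper bounds remain valid if a support condition is added.

The vector $X=\Sigma^{-1/2}(\xi-\mu)$ is *isotropic*, i.e., it has mean $0$ and covariance $I$. Fix $x$ and define

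$$a_i=\frac{\Sigma^{1/2}\bar a_i(x)}{|\Sigma^{1/2}\bar a_i(x)|},\qquad t_i=\frac{\bar b_i(x)-\bar a_i(x)^T\mu}{|\Sigma^{1/2}\bar a_i(x)|},\qquad t=\min_i t_i .$$

Then $a_i^Ta_l$ is the correlation of constraints $i$ and $l$. We assume $t>0$, which (1) forces when $\epsilon<1/2$. With $K=\{y: a_i^Ty\le t_i\ \forall i\}$, constraint (1) reads $P^*\le\epsilon$, where

$$P^*=\sup\{\mathbb P(X\notin K): X\text{ isotropic and log-concave}\}.$$

*Definition 2.1:* A finite family of vectors $(u_j)$ is a *Bessel family* if $\sum_ju_ju_j^T\preceq I$. Let $R(u)=\sup\{r\ge0:ru\in K\}$ and

$$\Phi=\sup\Big\{\sum_j e^{-1-R(u_j)}:\ (u_j)\text{ is a Bessel family}\Big\}. \tag{2}$$

We will show that $P^*\approx\Phi$. Both quantities are at least $e^{-1-t}$: use a centered exponential variable, respectively a unit vector, along the tightest constraint. Both are unchanged by projection onto the span of the $a_i$. In the proofs we therefore assume $n\le m$.

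### C. Conventions and Known Facts

The letter $C$ denotes universal constants, and $\|F\|_p=(\mathbb E|F(X)|^p)^{1/p}$. Put $\Lambda=2+\log(mt)$. We write $\tilde O(y)$ for a quantity of norm at most $\Lambda^Cy$. If $\tilde O$ occurs in a hypothesis, the exponents in the conclusion depend only on the exponent there. Our standing assumption is

$$t\ge(2+\log m)^{C_0}. \tag{3}$$

The universal constant $C_0$ is chosen last. It makes each term $\tilde O(t^{-c})$ below as small as needed, and it lets $e^{-t/C}$ absorb polynomial factors in $m$ and $t$.

We use the following facts; see [15], [16] for F1 and F2.

- **F1.** Linear images and conditioning on affine subspaces preserve log-concavity. If $Z$ is log-concave and $\mathbb EZ^2\le1$, then $\mathbb P(|Z|>z)\le e^{1-z}$.
- **F2.** An isotropic log-concave density $f$ in dimension 1 or 2 satisfies $f(y)\ge1/C$ for $|y|\le1/C$, and $f(y)\le Ce^{-|y|/C}$ for all $y$. In dimension 1, unimodality and F1 give $f(z)\le Ce^{-|z|}$. Monotonicity of hazard rates gives $Cf(z)\ge\mathbb P(Z>z)$ for $z\ge0$, and $Cf(z)\ge\mathbb P(Z<z)$ for $z\le0$.
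- **F3.** A log-concave $X\in\mathbb R^n$ satisfies $\operatorname{Var}F(X)\le C_P\|\nabla F\|_2^2$ with $C_P=C\log(2n)\|\operatorname{Cov}X\|$ [17]. Consequently, $\|F-\mathbb EF\|_p\le Cp\sqrt{C_P}\,\|\nabla F\|_p$ for $p\ge2$ [18].

## III. Orthogonality Property

In this section, $X$ is isotropic with density $e^{-V}$, where $V$ is smooth and $\nabla^2V$ lies between two positive multiples of $I$. No estimate depends on these multiples.

### A. Axes

Let $a$ be a unit vector, and let $p$ be the density of $Z=a^TX$. A level $z$ is *$s$-heavy* for $a$ if $p(z)\ge e^{-z-s}$. For $s\ge\Lambda$, these levels form an interval containing $0$. The *slope* at a level $z>0$ is the vector $\mathbb E[X\mid Z=z]/z$.

*Lemma 3.1:* Let $\Lambda\le s\le t$, and let $z_0\in[3t/4,2t]$ be $s$-heavy with slope $v$. Then $|v|\le C$. For every unit vector $w$, every $s$-heavy $z\le2t$, and every $z_1\ge0$,

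$$\mathbb E\big[(w^T(X-zv))^2\mid Z=z\big]\le Cs^2, \tag{4}$$

$$\mathbb P\big(z_1\le Z\le2t,\ |w^T(X-Zv)|>Cs^2\big)\le Ce^{-z_1-s}. \tag{5}$$

*Proof:* As $a^Tv=1$, we may take $w\perp a$. Let $f$ be the density of $(Z,w^TX)$.

We claim that if $r\ge1$ and $f\ge e^{-z-r}$ at both $(z,y)$ and $(z,y')$, then $|y-y'|\le Cr$. To see this, shrink the segment between these points toward the origin by the factor $1/r$. On the new segment, $f\ge e^{-z/r}/C$ by log-concavity and F2. The integral of $f$ over it is at most $p(z/r)\le Ce^{-z/r}$, which proves the claim.

Let $\bar y(z)$ and $\sigma(z)$ be the conditional mean and standard deviation of $w^TX$. If $z$ is $s$-heavy, F2 gives $f(z,y)\ge e^{-z-s}/(C\sigma)$ for $|y-\bar y|\le\sigma/C$. The claim yields $\sigma\le C(s+\log(1+\sigma))$. Hence

$$\sigma(z)\le Cs,\qquad f(z,\bar y(z))\ge e^{-z-Cs}.$$

By the decay bound in F2, $|\bar y(z_0)|\le Ct$, so $|v|\le C$. The same bound gives $|z|+|\bar y(z)|\le Cs$ for heavy $z\le0$, which proves (4) there.

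For heavy levels $0<z\le z'$, log-concavity along the ray to $(z',\bar y(z'))$ gives $f(z,z\bar y(z')/z')\ge e^{-z-Cs}$. By the claim, $|\bar y(z)-z\bar y(z')/z'|\le Cs$. Taking one of the two levels to be $z_0$, and using $2t/z_0\le3$, proves (4).

In (5), the levels that are not heavy contribute at most $e^{-z_1-s}$. At heavy levels, the conditional probability is at most $e^{-s}$ by (4) and F1. ■

*Definition 3.1:* A unit vector $b$ is an *axis* if it has an $\tilde O(1)$-heavy level in $[3t/4,2t]$ whose slope is $b+\tilde O(1/t)$.

*Lemma 3.2:* Suppose that $t$ is $\tilde O(1)$-heavy for $a$, with slope $v$. Then $|v-a|^2=|v|^2-1=\tilde O(1/t)$, and every unit vector $b=v+\tilde O(1/t)$ is an axis.

*Proof:* The event $A=\{t-1\le Z\le t\}$ has probability at least $e^{-t-\tilde O(1)}$. By (4) and Chebyshev's inequality, any two prescribed unit linear functionals of $X-tv$ are $\tilde O(1)$ on a subevent of probability $\mathbb P(A)/2$. Taking the functional $v/|v|$ and using F1 gives $t|v|\le t+\tilde O(1)$. Since $a^Tv=1$, the first assertion follows.

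Taking the functional $b$ shows that $b$ has an $\tilde O(1)$-heavy level $t+\tilde O(1)$. Write its slope as $b+dw$, with $w\perp b$ a unit vector. With probability at least $\mathbb P(A)/2$, we have $b^TX=t+\tilde O(1)$ and $w^TX=\tilde O(1)$. Apply (5) to $b$ with a sufficiently large $s=\tilde O(1)$. Some of these outcomes then also satisfy $w^TX-d\,b^TX=\tilde O(1)$. Thus $d=\tilde O(1/t)$. ■

### B. A Positive Functional

For a standard exponential variable $E$, we have $\mathbb E[g(E)-g'(E)]=g(0)$, which is nonnegative if $g\ge0$. We next find an approximate version of this identity along any axis. Test functions are smooth with polynomially bounded gradients.

*Lemma 3.3:* Let $b$ be an axis and $\zeta=1+b^TX$. There is a linear functional $\nu$, nonnegative on nonnegative test functions, such that

$$\nu(g)=\mathbb E[g-\partial_bg]+\tilde O(t^{-1/2})\|\nabla g\|_2, \tag{6}$$

$$\nu(\zeta F)=\mathbb E[(\zeta-1)F-\zeta\partial_bF]+\tilde O(1/t)(\|F\|_2+\|\nabla F\|_2). \tag{7}$$

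The *tail scale* $\beta=1-\nu(\zeta^2)/2$ satisfies $0\le1-\beta=\tilde O(1/t)$, and

$$\mathbb P(b^TX>\rho)\le\exp\big(-1-\rho/\beta+\tilde O(t^{-1/2})\big),\qquad \rho\in[3t/4,3t/2]. \tag{8}$$

*Proof:* Write $X=(Z,Y)$ with $Z=b^TX$ and $Y\in b^\perp$. Let $p=e^{-\varphi}$ be the density of $Z$, and let $\pi_z$ be the law of $Y$ given $Z=z$. Define $q$ by $\mathbb P(Z>q(r))=e^{-r}$. Then $q$ is increasing and concave, and $Z=q(E)$ with $E$ standard exponential.

*1) Construction.* Put $L=t/4$ and $Z'=q(E+L)$. Let $Y'$ be the image of $Y$ under the quadratic optimal transport map from $\pi_Z$ to $\pi_{Z'}$. This map is a diffeomorphism with a symmetric positive definite derivative [19]. Set

$$X'=(Z',Y'),\qquad \Delta=Z'-Z,\qquad W=Y'-Y.$$

Let $J$ be the product of the Jacobians in $z$ and in $y$. Then $e^{-V(X')}J=e^{-L}e^{-V(X)}$.

For $\sigma\in(0,1)$, the map $X\mapsto X+\sigma(X'-X)$ is injective. By the arithmetic-geometric mean inequality, its product of Jacobians is at least $J^\sigma$. Convexity of $V$ and a change of variables, first in $y$ and then in $z$, give

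$$\mathbb Eg(X+\sigma(X'-X))\le e^{\sigma L}\,\mathbb Eg(X)\qquad\text{for }g\ge0.$$

Differentiating at $\sigma=0$ proves that the following functional is positive:

$$\nu(g)=\mathbb Eg(X)-L^{-1}\mathbb E[\nabla g(X)^T(X'-X)].$$

It differs from $\mathbb E[g-\partial_bg]$ by $-L^{-1}\mathbb E[(\Delta-L)\partial_bg+W^T\nabla_yg]$. Since $\nabla_y(\zeta F)=\zeta\nabla_yF$, Hölder's inequality reduces (6) and (7) to

$$\|\Delta-L\|_4=\tilde O(1),\qquad\mathbb E|W|^2=\tilde O(t),\qquad\mathbb E[\zeta^2|W|^2]=\tilde O(1). \tag{9}$$

By F1, $q(r)\le r+1$. All levels in $[0,3t/4]$ are $\tilde O(1)$-heavy, so $q(L)\ge L-\tilde O(1)$. These inequalities give the first bound in (9).

*2) Motion of the conditional laws.* Put $s=100\Lambda$ and $z_-=q(e^{-s})$. By F1 and F2, $|z_-|\le s+2$ and $z_-$ is $\tilde O(1)$-heavy. Hence every $z\in[z_-,t/2]$ is $\tilde O(1)$-heavy. By (4), Definition 3.1, and F3, the mean $\bar y(z)$ and the Poincaré constant of $\pi_z$ are $\tilde O(1)$ on this interval.

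In this step, expectations are under $\pi_z$. Let $\psi=\partial_zV-\varphi'(z)$, so that

$$\mathbb E\psi=0,\qquad \varphi''=\mathbb E\partial_z^2V-\mathbb E\psi^2,\qquad \tfrac{d}{dz}\mathbb EF(Y)=-\mathbb E[\psi F].$$

Let $\mathcal L\eta=\operatorname{tr}\nabla^2\eta-\nabla_yV^T\nabla\eta$. For $\eta\in C_c^\infty(b^\perp)$ and $d=(1,-\nabla\eta)$, integration by parts gives

$$\mathbb E(\psi+\mathcal L\eta)^2=-\varphi''+\mathbb E\|\nabla^2\eta\|_{HS}^2+\mathbb E[d^T\nabla^2V\,d].$$

The functions $\mathcal L\eta$ are dense among the centered functions in $L^2(\pi_z)$ [20]. Choose $\eta_k$ with $\mathcal L\eta_k\to-\psi$. Then $\limsup_k\mathbb E\|\nabla^2\eta_k\|_{HS}^2\le\varphi''$ and $\bar y'=-\lim_k\mathbb E\nabla\eta_k$. Therefore

$$\tfrac d{dz}\mathbb EF(Y-\bar y)=-\lim_k\mathbb E\big[(\nabla\eta_k-\mathbb E\nabla\eta_k)^T\nabla F(Y-\bar y)\big].$$

By the Poincaré inequality, the square of this derivative is at most $\tilde O(1)\varphi''\,\mathbb E|\nabla F(Y-\bar y)|^2$. By Riesz representation, the centered laws thus solve a continuity equation whose velocity has squared $L^2$ norm at most $\tilde O(1)\varphi''$. The Wasserstein distance $\mathcal W_2$ is at most the integral of the velocity norm [21, Thm. 8.3.1]. For $z_-\le z\le z'\le t/2$, we obtain

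$$\mathcal W_2^2(\pi_z,\pi_{z'})\le\tilde O(1)+\tilde O(t)\,(\kappa-\varphi'(z)),\qquad\kappa=\varphi'(t/2). \tag{10}$$

*3) Bounds on $W$.* We have $\varphi(0)\le C$, $\varphi(t/2)\ge t/2-C$, and $\varphi(3t/4)\le3t/4+\tilde O(1)$. Convexity gives $0\le\kappa\le1+\tilde O(1/t)$. For a polynomial $\omega$,

$$\int_{-\infty}^{t/2}(\kappa-\varphi')\,\omega p\,dz=\int_{-\infty}^{t/2}(\kappa\omega-\omega')\,p\,dz+(\omega p)(t/2).$$

For $\omega=1$, this is at most $C$. For $\omega=(1+z)^2$, it equals $2\kappa-2$ up to an exponentially small term, so it is $\tilde O(1/t)$.

On $\Omega=\{e^{-s}\le E\le s\}$, we have $z_-\le Z\le Z'\le t/2$. Thus (10) bounds the contribution of $\Omega$ to the last two expectations in (9) as required. The vector $X'$ is distributed as $X$ conditioned on an event of probability $e^{-L}$, so F1 gives $\|W\|_8\le Ct\sqrt n$. The complement of $\Omega$ therefore contributes at most $Cnt^2e^{-s/2}\le1$. This proves (9).

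*4) The tail.* By construction, $\beta=\mathbb E[\zeta\Delta]/L$. Put $\beta'=\mathbb E[E\Delta]/L$. By (9), both are $1+\tilde O(1/t)$, and positivity gives $\beta\le1$. Integration by parts and concavity give

$$1\ge\mathbb E[EZ]=\mathbb E[Eq'(E)]\ge\beta'.$$

Hence $\|E-\zeta\|_2^2=2-2\mathbb E[EZ]=\tilde O(1/t)$, and

$$\beta'-\beta=\mathbb E[(E-\zeta)(\Delta-L)]/L=\tilde O(t^{-3/2}).$$

For $N\in[t/2,2t]$ and $E\le t/4$, concavity gives $q(N)\le Z+(N-E)\Delta/L$. Multiply by $E$ and take expectations. The event $E>t/4$ contributes an exponentially small amount, so

$$q(N)\le1+N\beta'-2+\tilde O(1/t)\le\beta(N-1)+\tilde O(t^{-1/2}).$$

This implies (8). ■

Positivity means that $\nu$ is monotone and obeys the Cauchy–Schwarz inequality. We record one consequence. If $\mathbb EF=0$, $|\nabla F|\le1$, and $|\psi(y)|\le y^2$, then

$$\nu(\psi(\zeta)F)=\tilde O(1/t). \tag{11}$$

Indeed, let $k=\lceil\log t\rceil$. By F3, $\|F\|_{8k}\le r$ for some $r=\tilde O(1)$ with $r\ge k$, and (6) gives $\nu(\zeta^2F^{2k})\le\tilde O(1)r^{2k}$. Now apply $\nu$ to $\pm\psi(\zeta)F\le er\zeta^2+(er)^{1-2k}\zeta^2F^{2k}$.

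### C. Pairs of Axes

Define $T(w)=\mathbb E[(w^TX)XX^T]$ and $\tau(w)=T(w)w$.

*Lemma 3.4:* Let $b$ and $b'$ be axes.

1) $\|T(b)-2bb^T\|_{HS}=\tilde O(t^{-1/2})$ and $\tau(b)=2b+\tilde O(1/t)$.
2) If $b^Tb'\ge1/2$, then $b'-b=\tilde O(1/t)$. Otherwise, $b^Tb'=\tilde O(t^{-1/2})$.
3) There is a unit vector $b^*=b+\tilde O(1/t)$ with $\tau(b^*)$ parallel to $b^*$.

*Proof:* Let $F=X^TMX-\operatorname{tr}M$, where $M$ is symmetric and $\|M\|_{HS}=1$. By F1, $\|\nabla F\|_4\le C$, so F3 gives $\|F\|_4=\tilde O(1)$. In particular,

$$\|T(w)\|_{HS}=\tilde O(1)\quad\text{for every unit vector }w. \tag{12}$$

By (6), $\nu(F^2)=\tilde O(1)$, so $\nu(\zeta F)=\tilde O(t^{-1/2})$ by Cauchy–Schwarz. By (7), $\nu(\zeta F)=\langle T(b)-2bb^T,M\rangle+\tilde O(1/t)$. Similarly, for a unit vector $w$, (7) gives $\nu(\zeta^2w^TX)=w^T(\tau(b)-2b)+\tilde O(1/t)$, and (11) bounds the left side. This proves 1).

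Let $c=b^Tb'$ and $d=b'-b$. By the symmetry of third moments, $\tau(b')-\tau(b)=(T(b)+T(b'))d$. Inserting 1) gives

$$2d+\tilde O(1/t)=2(1-c)d+\tilde O(t^{-1/2})|d|.$$

Thus $|c||d|\le\tilde O(t^{-1/2})|d|+\tilde O(1/t)$. Since $|d|>1$ when $c<1/2$, this proves 2).

If $|b+d|=1$ and $|d|\le t^{-3/4}$, then $b^Td=-|d|^2/2$ and

$$\tau(b+d)=\tau(b)+2T(b)d+O(|d|^2)=2b+\tilde O(1/t).$$

Hence $\tau/|\tau|$ maps this spherical cap into the smaller cap of radius $\tilde O(1/t)$. Brouwer's theorem gives 3). ■

### D. Families of Axes

Pairwise near-orthogonality is not enough for our purpose. Its errors can accumulate over many axes, and an error of order $1/t$ in a tail scale already changes a probability by a constant factor. The next lemma overcomes both difficulties.

*Lemma 3.5:* Let $b_1,\dots,b_k$ be axes with tail scales $\beta_j$. Suppose that $\tau(b_j)=\kappa_jb_j$ for scalars $\kappa_j$, and that $b_i^Tb_j<1/2$ for $i\ne j$. Then there is a Bessel family $u_1,\dots,u_k$ with

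$$u_j=b_j+\tilde O(t^{-7/12}),\qquad b_j^Tu_j\ge\beta_j-\tilde O(t^{-13/12}). \tag{13}$$

*Proof:* Let $\Gamma_{ij}=b_i^Tb_j$, and let $\zeta_j,\nu_j$ be as in Lemma 3.3. Put $\ell=t^{-1/6}$ and $\delta=\sqrt{\ell/t}=t^{-7/12}$. Call a matrix *small* if it has zero diagonal and each row has Euclidean norm $\tilde O(\delta)$.

*1) A rough bound.* Let $\gamma^2=\max_j\sum_{i\ne j}\Gamma_{ij}^2$. The Gram matrix $(\Gamma_{il}^2)$ of the matrices $b_ib_i^T$ has row sums at most $1+\gamma^2$. Hence

$$\sum_i(b_i^TMb_i)^2\le(1+\gamma^2)\|M\|_{HS}^2\quad\text{for all }M.$$

Take $M=T(b_j)-2b_jb_j^T$. For $i\ne j$, Lemma 3.4 shows that $b_i^TMb_i=\Gamma_{ij}(\kappa_i-2\Gamma_{ij})$ has modulus at least $|\Gamma_{ij}|$. Thus $\gamma^2\le(1+\gamma^2)\tilde O(1/t)$. Next take $M=T(w)$, for which $b_i^TMb_i=\kappa_ib_i^Tw$, and use (12). We obtain

$$\gamma=\tilde O(t^{-1/2}),\qquad\|\Gamma\|=\tilde O(1). \tag{14}$$

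*2) Test functions near the lower edge.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $H(y)=y\chi(y/\ell)$ and $h=H-H'$. Then

$$h(0)=-1,\qquad|h|\le C,\qquad|h'|\le C/\ell,\qquad|y-H(y)|\le y^2/\ell.$$

As $\zeta_j$ has bounded density, $\mathbb E|H(\zeta_j)|\le C\ell^2$, while $\mathbb E|h(\zeta_j)|$ and $\mathbb Eh(\zeta_j)^2$ are at most $C\ell$. Let $G$ be the covariance matrix of $(h(\zeta_j))_j$. We will show that $G$ accounts for the off-diagonal part of $\Gamma$, and that $1-\beta_j$ controls row $j$ of $G$.

Suppose that $\mathbb EF=0$ and $|\nabla F|\le1$. Apply (7) to $\chi(\zeta_j/\ell)F$, and (11) to $\ell(\zeta_j-H(\zeta_j))F$. This gives

$$\mathbb E[h(\zeta_j)F]=\nu_j(\zeta_jF)+O(\ell^2)\sup|\partial_{b_j}F|+\tilde O(1/(t\ell)). \tag{15}$$

For $F=w^TX$ with a unit vector $w\perp b_j$, (7) gives $\nu_j(\zeta_jF)=\tilde O(1/t)$. Consequently,

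$$\mathbb E[h(\zeta_j)X]=O(\ell)\,b_j+r_j,\qquad r_j=\tilde O(1/(t\ell)). \tag{16}$$

Next let $g=(1+h(\zeta_i))\zeta_j$ with $i\ne j$. Since $|1+h(y)|\le C|y|/\ell$, Cauchy–Schwarz gives $\nu_i(g)=\tilde O(t^{-1/2}/\ell)$. Expanding $\nu_i(g)$ by (6) yields

$$\mathbb E[\zeta_jh'(\zeta_i)]=\mathbb E[(1+h(\zeta_i))\zeta_j]+\tilde O(t^{-1/2}/\ell)=1+O(\sqrt\ell). \tag{17}$$

*3) Comparing $G$ and $\Gamma$.* Fix $j$ and a unit vector $\theta\in\mathbb R^k$ with $\theta_j=0$. Let

$$F=\sum_i\theta_i\big(h(\zeta_i)-\mathbb Eh(\zeta_i)\big).$$

By (14), $|\nabla F|=\tilde O(1/\ell)$ and $|\partial_{b_j}F|=\tilde O(t^{-1/2}/\ell)$ everywhere. By F3, $\|F\|_2=\tilde O(1/\ell)$. Since $1/(t\ell^2)=\ell/\sqrt t=\delta\sqrt\ell$, rescaling (15) gives

$$(G\theta)_j=\nu_j(\zeta_jF)+\tilde O(\delta\sqrt\ell). \tag{18}$$

We evaluate the right side using (7), (16), and (17):

$$(G\theta)_j=\sum_{i\ne j}\theta_i\big[-(1+O(\sqrt\ell))\Gamma_{ji}+b_j^Tr_i\big]+\tilde O(\delta).$$

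This holds for every such $\theta$. By (14), the matrix with off-diagonal $(j,i)$ entries $G_{ji}+\Gamma_{ji}-b_j^Tr_i$ is therefore small. The matrix with off-diagonal $(i,j)$ entries $b_j^Tr_i$ is also small, because $\sum_j(b_j^Tr_i)^2\le\|\Gamma\||r_i|^2$. Let $M$ be the average of these two matrices. Since $G+\Gamma$ is symmetric,

$$\Gamma=I-G_{\rm off}+M+M^T, \tag{19}$$

where $G_{\rm off}$ is $G$ with its diagonal set to zero.

*4) Bounding the rows of $G$.* For the same $F$, (6) gives

$$\nu_j(F^2)=\theta^TG\theta+\tilde O(t^{-1/2}\ell^{-2})=\theta^TG\theta+\tilde O(\ell).$$

Choose $\lambda\ge\ell$, with $\lambda=\tilde O(\ell)$, that dominates this error for all $j$ and $\theta$. Put $\hat G=G+\lambda I$. By (18) and Cauchy–Schwarz,

$$|(\hat G\theta)_j|\le\big(\sqrt{2-2\beta_j}+\tilde O(\delta)\big)\,(\theta^T\hat G\theta)^{1/2}\quad\text{whenever }\theta_j=0.$$

Write the Cholesky factorization as $\hat G=(D+B)(D+B)^T$, with $D$ diagonal and $B$ strictly lower triangular. The row $B_j$ is the projection of row $j$ of $D+B$ onto the span of the earlier rows. Its norm is thus the maximum of $(\hat G\theta)_j/(\theta^T\hat G\theta)^{1/2}$ over $\theta$ supported on $\{i<j\}$. Hence

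$$|B_j|^2\le2-2\beta_j+\tilde O(\delta/\sqrt t). \tag{20}$$

Also $D_{jj}^2\le\hat G_{jj}=\tilde O(\ell)$, so $BD$ is small. We have

$$G_{\rm off}=BD+DB^T+BB^T-\operatorname{diag}(|B_j|^2).$$

Substituting into (19) and dropping $-BB^T\preceq0$ gives

$$\Gamma\preceq\operatorname{diag}(1+|B_j|^2)+(M-BD)+(M-BD)^T. \tag{21}$$

*5) The Bessel family.* Let $A$ be the matrix with rows $v_j^T$, where $v_j=b_j/\sqrt{1+|B_j|^2}$. By (20), $|v_j|\ge\beta_j-\tilde O(\delta/\sqrt t)$. By (21), there is a small matrix $S$ with

$$AA^T\preceq I+S+S^T\preceq(I+S)(I+S)^T.$$

It follows that $A=(I+S)U$ with $\|U\|\le1$; take $U=(I+S)^+A$, using the pseudoinverse. The rows $u_j$ of $U$ form a Bessel family, and $v_j-u_j=\sum_{i\ne j}S_{ji}u_i=\tilde O(\delta)$. This proves the first part of (13).

Let $y=b_j^Tu_j$. The Bessel property gives $\sum_{i\ne j}(b_j^Tu_i)^2\le1-y^2\le2(1-y)$. Hence $|v_j|-y\le\tilde O(\delta)\sqrt{1-y}$. Since $1-|v_j|=\tilde O(1/t)$, this first gives $1-y=\tilde O(1/t)$, and then $y\ge|v_j|-\tilde O(\delta/\sqrt t)$. Finally, $\delta/\sqrt t=t^{-13/12}$. ■

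## IV. Main Results

### A. The Worst-Case Probability

*Theorem 4.1:* There is a universal constant $C_0$ such that, in every dimension and for every system of $m$ constraints with $t\ge(2+\log m)^{C_0}$,

$$(1-t^{-1/13})\,\Phi\le P^*\le(1+t^{-1/13})\,\Phi. \tag{22}$$

The lower bound is achieved by a vector

$$X=\sum_j(E_j-1)u_j+\mathcal N, \tag{23}$$

where $(u_j)$ is a Bessel family, the $E_j$ are independent standard exponentials, and $\mathcal N$ is an independent centered Gaussian with covariance $I-\sum_ju_ju_j^T$.

*Proof:* First, we prove the lower bound. Take any Bessel family, and call $u_j$ *leading* if $R(u_j)\le t+\Lambda$. We have $R(u)\ge t/|u|$ and $\sum_j|u_j|^2\le m$. Thus leading vectors have norm at least $1/2$, and there are at most $4m$ of them.

Every other vector satisfies $e^{-R(u)}\le4|u|^2e^{-t-\Lambda}$. This is immediate if $|u|\ge1/2$, and otherwise it follows from $e^{-t/|u|}\le4|u|^2e^{-2t}$. Hence

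$$\sum_{j\text{ not leading}}e^{-1-R(u_j)}\le e^{-1-t}/t. \tag{24}$$

The vector (23) is isotropic and log-concave. For a leading $u_j$, choose $i$ with $\alpha=a_i^Tu_j=t_i/R(u_j)\ge1/2$. Then $a_i^TX=\alpha(E_j-1+Q)$, where $Q$ is centered, independent of $E_j$, and of variance at most 4. The event

$$A_j=\{E_j>1+R(u_j)-\min(Q,t/3)\}$$

implies $X\notin K$. By Jensen's inequality and $\mathbb E(Q-t/3)_+\le3/t$, it has probability at least $(1-3/t)e^{-1-R(u_j)}$. It also implies $E_j>2t/3$, so two such events intersect with probability at most $e^{-4t/3}$. Inclusion-exclusion, (24), and the choice of a nearly optimal family give $\mathbb P(X\notin K)\ge(1-C/t)\Phi$.

Second, we prove the upper bound. Convolve the law of $X$ with a small Gaussian, multiply its density by a wide Gaussian, and restandardize. This approximates $X$ weakly by vectors as in Section III. Since the complement of $K$ is open, it suffices to treat those vectors.

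Call constraint $i$ *active* if $\mathbb P(a_i^TX>t_i)\ge e^{-t-\Lambda}$. For an active $i$, F1 gives $t_i\le t+\Lambda+1$, and F2 shows that $t$ is $2\Lambda$-heavy for $a_i$. Let $v_i$ be the slope at $t$. By Lemma 3.2, $v_i/|v_i|$ is an axis. By Lemma 3.4, there is a unit vector $b=v_i+\tilde O(1/t)$ with $\tau(b)$ parallel to $b$. By Lemma 3.2 again, $b$ is an axis.

Among these axes, choose a maximal family $b_1,\dots,b_k$ with pairwise inner products below $1/2$. By Lemma 3.4, each active $i$ can be assigned to some $j$ with $v_i=b_j+\tilde O(1/t)$. By Lemma 3.2,

$$a_i=\alpha_ib_j+w_i,\qquad w_i\perp b_j,\quad w_i=\tilde O(t^{-1/2}),\quad\alpha_i=1-\tilde O(1/t).$$

Note that $w_i^Tv_i=\tilde O(t^{-3/2})$. Apply F1 and (5) to $a_i$. Outside an event of probability at most $e^{-t-\Lambda}$, a violation of constraint $i$ implies $w_i^TX=\tilde O(t^{-1/2})$, and hence

$$b_j^TX>t_i/\alpha_i-\tilde O(t^{-1/2}).$$

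Let $\rho_j=t+\tilde O(1)$ be the least value of $t_i/\alpha_i$ over the constraints assigned to $j$. By (8),

$$\mathbb P(X\notin K)\le me^{-t-\Lambda}+\sum_j\exp\big(-1-\rho_j/\beta_j+\tilde O(t^{-1/2})\big). \tag{25}$$

Take the Bessel family from Lemma 3.5. For the index $i$ that attains $\rho_j$, (13) gives

$$a_i^Tu_j=\alpha_ib_j^Tu_j+w_i^T(u_j-b_j)\ge\alpha_i\beta_j-\tilde O(t^{-13/12}).$$

Therefore $R(u_j)\le t_i/(a_i^Tu_j)\le\rho_j/\beta_j+\tilde O(t^{-1/12})$. Since $me^{-t-\Lambda}\le\Phi/t$, (25) is at most $(1+\tilde O(t^{-1/12}))\Phi$. For large $C_0$, this proves (22). ■

### B. Sandwich Approximation

*Corollary 4.2:* Suppose that $t_\epsilon=\log(1/\epsilon)-1$ satisfies (3), and put $\gamma=t_\epsilon^{-1/13}$. For every decision $x$ with $t>0$,

$$\Phi\le\frac{\epsilon}{1+\gamma}\ \Longrightarrow\ (1)\ \Longrightarrow\ \Phi\le\frac{\epsilon}{1-\gamma}.$$

Moreover, the SOC constraints

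$$\bar a_i(x)^T\mu+\kappa\,|\Sigma^{1/2}\bar a_i(x)|\le\bar b_i(x),\qquad i=1,\dots,m, \tag{26}$$

are necessary for (1) when $\kappa=t_\epsilon$, and sufficient when $\kappa=t_\epsilon+\log\min(m,n)+\gamma$.

*Proof:* Both $P^*$ and $\Phi$ are at least $e^{-1-t}$. Thus either of $P^*\le\epsilon$ and $\Phi\le\epsilon$ forces $t\ge t_\epsilon$, and Theorem 4.1 applies. For $|u|\le1$, we have $e^{-t/|u|}\le|u|^2e^{-t}$. Summing over a Bessel family gives

$$\Phi\le\min(m,n)\,e^{-1-t}, \tag{27}$$

which proves sufficiency. ■

Without log-concavity, the sharp bound on $\mathbb P(|X|>t)$ for large $t$ is $n/t^2$. Its log-concave counterpart is as follows.

*Corollary 4.3:* There is a universal $C$ such that, for $t\ge(2n)^C$, the supremum of $\mathbb P(|X|>t)$ over isotropic log-concave $X\in\mathbb R^n$ is

$$\big(1+O(t^{-1/13})\big)\,n\,e^{-1-t}.$$

*Proof:* Independent centered exponential coordinates give the lower bound. For the upper bound, let $(a_i)$ be a $1/t$-net of the unit sphere with $m\le(3t)^n$. If $|X|>t$, then $a_i^TX>t-1/t$ for some $i$. Apply (22) and (27) with these margins. ■

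### C. Closed Form and Hardness

Call $S\subseteq\{1,\dots,m\}$ *uncorrelated* if $a_i^Ta_l=0$ for all distinct $i,l\in S$.

*Theorem 4.4:* Assume (3), and suppose that each correlation $a_i^Ta_l$ is either zero or larger than $\sqrt{8\Lambda/t}$ in modulus. Then

$$P^*=\big(1+O(t^{-1/13})\big)\max_{S\text{ uncorrelated}}\ \sum_{i\in S}e^{-1-t_i}. \tag{28}$$

In particular, if no correlation is zero, then $P^*=(1+O(t^{-1/13}))e^{-1-t}$.

*Proof:* For an uncorrelated $S$, the family $(a_i)_{i\in S}$ is Bessel and $R(a_i)\le t_i$. Hence $\Phi$ is at least the maximum in (28).

Conversely, take any Bessel family. To each leading vector $u$, assign a constraint $i$ with $R(u)=t_i/(a_i^Tu)$. Then $R(u)\ge t_i$ and $a_i^Tu\ge1-\Lambda/t$. Suppose that another leading vector $u'$ is assigned to $l$. Then

$$(a_i^Tu')^2\le1-(a_i^Tu)^2\le2\Lambda/t,\qquad|u'-a_l|^2\le2\Lambda/t.$$

Thus $|a_i^Ta_l|\le\sqrt{8\Lambda/t}$. The assigned constraints are therefore distinct and form an uncorrelated set. Now apply (24) and (22). ■

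If the $\bar a_i$ do not depend on $x$, the gap condition holds for all large $t$, and the maximum in (28) is a convex function of $x$.

*Corollary 4.5:* For every fixed $c\in(0,1)$, approximating $P^*$ within a factor $m^{1-c}$ is NP-hard, even for the constraints $\xi_i\le m^3$, $i=1,\dots,m$.

*Proof:* Given a graph on $m$ vertices, let $\mu=0$ and $\Sigma=I+A/(2m)$, where $A$ is the adjacency matrix of the complementary graph. The uncorrelated sets are the cliques of the given graph. For large $m$, Theorem 4.4 applies and gives $P^*=(1+o(1))\,\omega\,e^{-1-m^3}$, where $\omega$ is the clique number. Approximating $\omega$ within $m^{1-c/2}$ is NP-hard [22]. ■

The probabilities in this reduction are exponentially small. Over all instances, it shows that the factor $m$ lost by Bonferroni's inequality is essentially the best possible in polynomial time, unless P = NP.

## V. Case Study

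Consider the DC optimal power flow problem of [1] with $N_L$ lines, $N_G$ generators, and $N_W$ wind power plants. It has $m=2N_L+4N_G$ uncertain constraints and $n=N_W$. We enforce them jointly over $\mathcal D$ and let $\epsilon\to0$.

Splitting $\epsilon$ equally and using the sharp scalar bound [6] gives (26) with $\kappa=\log(m/\epsilon)-1+o(1)$. By Corollary 4.2, $\kappa=\log(N_W/\epsilon)-1+o(1)$ suffices, uniformly over reserve dispatch policies. The 9-bus system has $m=30$ and $N_W=2$, so every margin shrinks asymptotically by $\log15\approx2.7$ standard deviations.

Theorem 4.4 says more for a fixed dispatch policy under which no two constraints are uncorrelated. Enforcing each constraint individually at level $\epsilon$ over $\mathcal D$ then already enforces all of them jointly at level $(1+o(1))\epsilon$.

## VI. Conclusions and Future Work

For margins at least polylogarithmic in the number of constraints, we determined the worst-case joint violation probability under log-concavity and known mean and covariance, with vanishing relative error. A log-concave vector can have nearly extremal tails only along nearly orthogonal directions. This fact identifies asymptotically worst distributions, removes most of the Bonferroni correction when there are few uncertainty sources, and explains why the general problem is hard.

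The exponent $1/13$ is not optimized, and the proof requires a large $C_0$. Open directions include explicit bounds at moderate confidence levels and a matching formula when a bounded support is also imposed.
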